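# ℓ₀ norm based dictionary learning by proximal methods has no computable convergence rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating proximal method of Bao, Ji, Quan and Shen for ℓ₀ dictionary learning converges from every starting point, at a polynomial rate with unspecified constants. We show that this guarantee cannot be made effective. For every rational choice of the step size parameters, we construct one rational, highly non-generic instance on which the method, run in exact arithmetic from the zero code, simulates a universal computer. The input of the computer is the initial dictionary. On this instance, no algorithm can approximate the limit to a certain fixed accuracy. From a uniformly random initial dictionary, the expected distance to the limit tends to zero more slowly than every computable rate. The probability that the support changes after iteration $t$ lies between two negative powers of the inverse busy beaver function of $t$. Up to the power, this is the slowest decay possible on rational instances.

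## 1. Introduction

Dictionary learning represents the columns of a matrix $\boldsymbol Y\in\mathbb R^{n\times p}$ as sparse combinations of $m\ge n$ learned atoms $\boldsymbol d_1,\dots,\boldsymbol d_m$. Bao, Ji, Quan and Shen [2] study the model

$$\min\ H(\boldsymbol C,\boldsymbol D)=\tfrac12\|\boldsymbol Y-\boldsymbol{DC}\|_F^2+\lambda\|\boldsymbol C\|_0\quad\text{s.t. }\|\boldsymbol d_k\|_2=1,\ \ |C_{ki}|\le M. \tag{1}$$

Their algorithm alternates a hard thresholding step on the code with a sweep of projected gradient steps over the atoms. They prove that the iterates $\boldsymbol Z^{(t)}=(\boldsymbol C^{(t)},\boldsymbol D^{(t)})$ converge to a critical point $\boldsymbol Z^\infty$, and that

$$\|\boldsymbol Z^{(t)}-\boldsymbol Z^\infty\|\le\omega\,t^{-\frac{1-\theta}{2\theta-1}}\qquad\text{for some }\omega>0,\ \theta\in(\tfrac12,1). \tag{2}$$

### 1.1. Motivation

A stopping rule based on (2) needs values for $\omega$ and $\theta$. It is natural to expect some bound on them, perhaps a very poor one. The feasible set is compact, the smooth part of $H$ is a quartic polynomial, and the number of support changes is explicitly bounded (Lemma 3.1). One might also expect slow runs to be so rare that random initialization removes them. Both expectations are false.

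### 1.2. Main contributions

For any rational step size parameters, we construct a fixed rational instance of (1) with the following properties. The algorithm runs in exact arithmetic from the zero code, and only the initial dictionary varies.

- It is undecidable whether the support ever changes after the first iteration. The limit, its objective value and a valid pair $(\omega,\theta)$ cannot be computed (Theorem 4.1 and Corollary 4.2).
- From a uniformly random dictionary, the expected error decays more slowly than every computable rate, such as $1/\log\log t$ or the reciprocal of the inverse Ackermann function. For support identification we prove an upper bound that matches up to a power (Theorem 4.3).

The construction uses two features of [2]. The bound $M$, introduced there for stability, makes coefficients act as rectifiers. The atom by atom sweep lets twelve atoms carry signals between coefficients in exactly one direction.

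The training set satisfies exact algebraic relations that depend on the step size parameters, and the reference dictionary has repeated atoms. We claim nothing about typical data.

## 2. Related work

Earlier work falls into three groups.

**Rates and support identification.** The bound (2) comes from the Kurdyka–Łojasiewicz analysis of [1, 5]. Exponents are known for many structured models [14, 13], and sharp worst-case exponents for deep matrix factorization appear in [9]. Such results describe a run near its limit, but do not say when it gets there. Explicit bounds on support identification are known for convex problems [18, 11].

**Complexity and computability of optimization.** Globally optimal dictionary learning is NP-hard [21]. Finding approximate fixed points of gradient descent is complete for PPAD ∩ PLS [10], and online gradient descent can encode polynomial-space computations [8]. The closest results we know are those of Neumann [17] and of Boche, Pohl and Poor [4]. They show that fixed point iterations and block Gauss–Seidel methods need not converge effectively for suitably constructed computable maps and functions. Here the objective is the standard model (1) with finitely many rational parameters, every iterate from a rational start is exactly computable, and the lower bound survives random initialization.

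**Computation by dynamical systems.** Recurrent networks with asymmetric weights can simulate Turing machines [19, 3]. Šíma and Orponen [20] simulate convergent finite networks by symmetric networks with a Lyapunov function. We borrow the use of two alternately updated registers from Branicky [6]; see [12] for a noise-tolerant version. Cancelling one direction of a coupling by interference is a known principle in physics [15]. Our task is to realize these ideas, for unbounded time, inside a prescribed descent method with arbitrarily damped steps.

## 3. Algorithm and construction

### 3.1. Problem formulation

We write $\boldsymbol e_k$ for the standard basis vectors and $[x]_+=\max\{x,0\}$. A *dictionary* is a matrix with unit columns. A *kernel* is an exponentially decaying real sequence $(g_r)_{r\ge0}$, and its *mass* is $\sum_r g_r$. Convolution is $(g*s)(t)=\sum_{r\ge0}g_rs(t-r)$.

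**Algorithm 1** ([2]). Fix $\rho>1$ and $\underline\ell>0$. Start from $\boldsymbol C^{(0)}=0$ and a dictionary $\boldsymbol D^{(0)}$, and repeat the following two steps.

(a) Let $\eta_{\boldsymbol D}=1/\max\{\rho\|\boldsymbol D^\top\boldsymbol D\|_F,\underline\ell\}$. In $\boldsymbol C+\eta_{\boldsymbol D}\boldsymbol D^\top(\boldsymbol Y-\boldsymbol{DC})$, set to zero all entries of magnitude at most $\sqrt{2\lambda\eta_{\boldsymbol D}}$ and clip the others to $[-M,M]$. This is the new $\boldsymbol C$.

(b) For $k=1,\dots,m$ in turn, let $\mu_k=\max\{\rho(\boldsymbol{CC}^\top)_{kk},\underline\ell\}$ and $\boldsymbol s_k=\boldsymbol d_k+\mu_k^{-1}(\boldsymbol Y-\boldsymbol{DC})\boldsymbol C^\top\boldsymbol e_k$. Replace $\boldsymbol d_k$ by $\boldsymbol s_k/\|\boldsymbol s_k\|_2$, unless $\boldsymbol s_k=0$.

**Remark.** Formula (14) of [2] prints only the upper clipping. We use the two-sided clipping that solves the subproblem (13) there. The initial code is not specified in [2], and we take it to be zero.

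An instance is *admissible* if $\boldsymbol Y,\lambda,M,\rho,\underline\ell$ are rational, $\lambda>0$, and $M>\sqrt{2\lambda\eta_{\boldsymbol D}}$ for every dictionary. The last condition is the hypothesis of [2, Proposition 3.1]. On such instances every run converges [2, Theorem 4.1].

**Lemma 3.1.** *On an admissible instance, $H$ never increases along a run. Each iteration that changes the support lowers $H$ by at least $(\rho-1)\lambda/\max\{\rho m,\underline\ell\}$.*

*Proof.* All updates are proximal gradient steps. By the standard descent inequality [5], step (b) does not increase $H$, and step (a) lowers it by at least
$$\tfrac12(\eta_{\boldsymbol D}^{-1}-\|\boldsymbol D^\top\boldsymbol D\|_2)\|\boldsymbol C^+-\boldsymbol C\|_F^2\ge\tfrac{\rho-1}{2}\|\boldsymbol C^+-\boldsymbol C\|_F^2.$$
Every nonzero entry of a code in the run has square at least $2\lambda/\max\{\rho m,\underline\ell\}$. ∎

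### 3.2. A network for a counter machine

A counter machine has finitely many states and finitely many nonnegative integer counters. An instruction either increments a counter, or tests a counter for zero and decrements it if it is positive.

By [16], there is such a machine that, on input $e=2^i(2x+1)$ with $i\ge1$, simulates the $i$-th Turing machine on $x$. It halts exactly when that machine does, and spends at least one step per simulated step. Fix this counter machine, and let $T(e)\in\{1,2,\dots,\infty\}$ be its running time on input $e\ge2$. The *inverse busy beaver function* is
$$\mathcal B(t)=\min\{e\ge2:\ t<T(e)<\infty\}.$$

Encode a configuration as a vector $\bar v$ consisting of the indicator vector of the state, the counters, and a *flag*. The flag is $-1$ in the halting state and $+1$ otherwise. Halting configurations are their own successors. The successor $\bar v^+$ always satisfies $\|\bar v^+-\bar v\|_1\le5$.

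Put $\operatorname{ramp}(x)=[3x-1]_+-[3x-2]_+$ and $\operatorname{sat}(x)=[x+1]_+-[x-1]_+-1$. Let $c(s)$ be the counter used in state $s$. On configurations, $\operatorname{ramp}(v_s)$ indicates state $s$, and $\operatorname{ramp}(v_s-v_{c(s)})$ indicates state $s$ with that counter zero. Hence, for suitable integer vectors $\Delta_s,\Delta_s'$ indexed by the non-halting states, the map
$$\operatorname{next}(v)=v+\sum_s\big(\operatorname{ramp}(v_s)\Delta_s+\operatorname{ramp}(v_s-v_{c(s)})\Delta'_s\big)$$
satisfies
$$\operatorname{next}(v)-v=\bar v^+-\bar v\quad\text{whenever }\|v-\bar v\|_1\le\tfrac13. \tag{3}$$
Fix an integer $K\ge17+\sup_v\|\operatorname{next}(v)-v\|_1$.

The *registers* are the coordinates of $z=(z_{\rm u},a,b,v^0,v^1)$. The unit register $z_{\rm u}=1$ supplies all constant terms, $(a,b)$ is a clock, and $v^0,v^1$ store configurations. Let $\operatorname{flag}(z)$ be the flag coordinate of $v^0$. Every register $i$ except the unit has a *drive* $F_i$ and an *enabling signal* $G_i$:

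| register | drive | enabling signal |
|---|---|---|
| $a$ | $\operatorname{sat}(b)+\frac12\operatorname{sat}(a)$ | $K$ |
| $b$ | $-\operatorname{sat}(a)+\frac12\operatorname{sat}(b)$ | $K$ |
| $v^1$ | $\operatorname{next}(v^0)-v^1$ | $K(a-1)$ |
| $v^0$ | $\operatorname{next}(v^1)-v^0$ | $K(-a-1)$ |

The network has three layers, indexed modulo 3. Neuron $i$ reads the preceding layer with rational weights $A_{ij}$. Its activation $\sigma_i$ is either the identity (a *linear neuron*) or $[\cdot]_+$ (a *gate*).

- **Layer 1** has a linear neuron copying each register and a gate for each term $[\cdot]_+$ in the drives. It has one more linear neuron $\star$, the *sentinel*, which also copies $\operatorname{flag}(z)$.
- **Layer 2** has two gates for each driven register $i$, with inputs $G_i\pm\frac12F_i+\operatorname{flag}-\text{sentinel}$. Here $G_i$, $F_i$ and flag are expanded in the neurons of layer 1 other than $\star$.
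- **Layer 0** consists of the registers, which are linear. Each driven register reads the difference of its two gates.

The last two terms of the input to layer 2 cancel at equilibrium. They will keep layer 2 silent during the initial transient.

Give each neuron a *base value* $\bar c_i$. It is $-1$ for gates, $\frac12$ for the sentinel, and $\frac34$ for all other linear neurons. Add unconnected linear neurons to layers 0 and 1 until $\sum\bar c_i^2$ is an integer in each layer. This is possible because 9 is invertible modulo 16. Let $n_0$ be the total number of neurons.

### 3.3. One-way coupling through twelve atoms

Let $\boldsymbol E$ be symmetric with zero diagonal and strictly lower triangular part $\boldsymbol L$. The linearized sweep (b) will have the transfer matrix
$$\boldsymbol\Phi(\zeta)=\big((\kappa_1\zeta-\kappa_0)\boldsymbol I+\zeta\boldsymbol L+\boldsymbol L^\top\big)^{-1}=\sum_{r\ge0}\boldsymbol\Phi_r\zeta^{-r-1},$$
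where $\boldsymbol\Phi_r=\boldsymbol\Gamma^r(\kappa_1\boldsymbol I+\boldsymbol L)^{-1}$ and $\boldsymbol\Gamma=(\kappa_1\boldsymbol I+\boldsymbol L)^{-1}(\kappa_0\boldsymbol I-\boldsymbol L^\top)$.

**Proposition 3.2.** *Let $\kappa_1\ge4\kappa_0>0$ be rational. There are arbitrarily small rational $12\times12$ matrices $\boldsymbol E$ of this form, and indices $\pi_0,\pi_1,\pi_2$, such that for every $k$ modulo 3:*

1. *$\Phi_{\pi_k\pi_{k+1}}(\zeta)\equiv0$;*
2. *$\Phi_{\pi_{k+1}\pi_k}(\zeta)\ne0$ for $\zeta\in[\frac12,1)$;*
3. *$\Phi_{\pi_k\pi_k}(\zeta)=\phi(\zeta)=\sum_r\phi_r\zeta^{-r-1}$ does not depend on $k$, with $\phi_0=1/\kappa_1$ and all $\phi_r>0$.*

*Proof.* Name the twelve indices, in order,
$$\mathsf s_0,\mathsf r_0,\ \mathsf m_0,\ \mathsf s_1,\mathsf r_1,\ \mathsf m_1,\mathsf m_2,\ \mathsf s_2,\mathsf r_2,\ \mathsf o_0,\mathsf o_1,\mathsf o_2 .$$
We first define a symmetric matrix $\boldsymbol E'$ that couples only indices within a quadruple $(\mathsf s,\mathsf r,\mathsf m,\mathsf o)=(\mathsf s_k,\mathsf r_{k+1},\mathsf m_k,\mathsf o_k)$. For a small rational $c>0$, its nonzero entries are
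$$E'_{\mathsf{sr}}=c^2,\qquad E'_{\mathsf{sm}}=E'_{\mathsf{so}}=c,\qquad (E'_{\mathsf{rm}},E'_{\mathsf{ro}})=\begin{cases}c\,(-\kappa_0,\kappa_1),&k=0,1,\\ c\,(\kappa_1,-\kappa_0),&k=2.\end{cases}$$

Put $d=\kappa_1\zeta-\kappa_0$, and eliminate $\mathsf m,\mathsf o$ from $d\boldsymbol I+\zeta\boldsymbol L'+\boldsymbol L'^\top$. The Schur complement $S$ has diagonal entries
$$S_{\mathsf{ss}}=d-2c^2\zeta/d,\qquad S_{\mathsf{rr}}=d-(\kappa_0^2+\kappa_1^2)c^2\zeta/d.$$
For $k=0,1$ the order is $\mathsf s<\mathsf m<\mathsf r<\mathsf o$, so
$$S_{\mathsf{sr}}=c^2\Big(1+\frac{\kappa_0-\kappa_1\zeta}{d}\Big)=0,\qquad S_{\mathsf{rs}}=\frac{c^2(\kappa_0+\kappa_1)\zeta(\zeta-1)}{d}.$$
For $k=2$ the order is $\mathsf r<\mathsf m<\mathsf s<\mathsf o$, so
$$S_{\mathsf{sr}}=c^2\zeta\Big(1+\frac{\kappa_0-\kappa_1\zeta}{d}\Big)=0,\qquad S_{\mathsf{rs}}=\frac{c^2(\kappa_0+\kappa_1)(\zeta-1)}{d}.$$
Thus $(S^{-1})_{\mathsf{sr}}\equiv0$, and for small $c$ we have $(S^{-1})_{\mathsf{rs}}\ne0$ on $[\frac12,1)$. Both diagonal entries of $S^{-1}$ have the form $d^{-1}\sum_{j\ge0}(c'\zeta/d^2)^j$ with $c'>0$. This series has positive coefficients in $\zeta^{-1}$, the first being $1/\kappa_1$.

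Let $\boldsymbol O$ act on each pair $(\mathsf s_k,\mathsf r_k)$ as the rotation with first column $(\frac35,\frac45)$, and as the identity elsewhere. Put $\boldsymbol E=\boldsymbol O^\top\boldsymbol E'\boldsymbol O$ and $\pi_k=\mathsf s_k$. The two indices of each pair are adjacent and uncoupled. Hence $\boldsymbol O^\top\boldsymbol L'\boldsymbol O$ is strictly lower triangular, and $\boldsymbol\Phi=\boldsymbol O^\top\boldsymbol\Phi'\boldsymbol O$. The three entries in the statement are therefore $\frac{12}{25}(S^{-1})_{\mathsf{sr}}$, $\frac{12}{25}(S^{-1})_{\mathsf{rs}}$ and $\frac9{25}(S^{-1})_{\mathsf{ss}}+\frac{16}{25}(S^{-1})_{\mathsf{rr}}$. ∎

For a neuron $i$ in layer $k$, write $\pi(i)=\pi_k$.

### 3.4. The training set

Fix rational $\rho>1$ and $\underline\ell>0$. We make the remaining choices in the order listed.

**Dimensions.** Choose an integer $n_2\ge3$ with $n_1:=n_2^2-3\ge4n_0$ and $2\rho n_2>\underline\ell$. Put $n=12+n_1+4n_0$ and $m=12+2n_1\ge n$. The reference dictionary $\bar{\boldsymbol D}$ consists of $\boldsymbol e_1,\dots,\boldsymbol e_{12}$, followed by two *twin* copies of each of $\boldsymbol e_{13},\dots,\boldsymbol e_{12+n_1}$. Then $\|\bar{\boldsymbol D}^\top\bar{\boldsymbol D}\|_F=2n_2$. Set
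$$\eta=\frac1{2\rho n_2}\le\frac16,\qquad q=1-\frac\eta2,\qquad \lambda=\frac1{8\eta},\qquad M=1 .$$
The threshold at $\bar{\boldsymbol D}$ is $\frac12$. Every dictionary has $\|\boldsymbol D^\top\boldsymbol D\|_F^2\ge m>2n_2^2$, so its threshold is less than $M$.

**Sweep.** Choose a rational $\Lambda\ge\max\{2/\eta,100\rho\}$, and put $\kappa_0=\rho-1$ and $\kappa_1=\rho+\Lambda$. Take $\boldsymbol E$ from Proposition 3.2 so small that
$$\|\boldsymbol\Gamma\|_2\le\tfrac1{50},\qquad\|\kappa_1\boldsymbol\Phi_0-\boldsymbol I\|_2\le\tfrac1{50},\qquad\Lambda\max_k\textstyle\sum_l|E_{kl}|\le\tfrac1{100}. \tag{4}$$

**Kernels.** For $x\in[q,1]$ and $k=0,1,2$, define
$$w(x)=\frac{qx-1+\eta}{\eta\,qx\,\phi(qx)},\qquad h^{[x]}_r=\frac{1-\eta}{q}\mathbf 1_{r=0}+\frac{\eta\,w(x)\,\phi_r}{q^{r+1}},\qquad g^k_r=\frac{(\boldsymbol\Phi_r)_{\pi_k\pi_{k-1}}}{q^{r+1}\,\Phi_{\pi_k\pi_{k-1}}(q)} .$$
Then $0<w(x)\le\kappa_1/2$ and $\sum_rh_r^{[x]}x^{-r-1}=1$. Each $g^k$ has mass 1, and all these kernels are $O((50q)^{-r})$.

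Let $R^{[x]}_r$ be the Taylor coefficients of $1/(1-\sum_rh_r^{[x]}\zeta^{r+1})$. Since all $h_r^{[x]}$ are positive, the only zero of the denominator in $|\zeta|\le1/x$ is the simple zero $1/x$. Therefore
$$0<R_r^{[x]}=c_xx^r+O(\beta_x^r)\qquad\text{with }c_x>0,\ \beta_x<x. \tag{5}$$
Fix a rational $\alpha\in(\max\{\sqrt q,\beta_1\},1)$ so close to 1 that $\sum_rg^2_r\alpha^{-r}>0$. Then fix $\beta$ with $\max\{\sqrt q,\beta_1,\beta_\alpha\}<\beta<\alpha$.

Put $x_i=1$ for registers, $x_\star=\alpha$, and $x_i=q$ for all other neurons. Let $h^i=h^{[x_i]}$. Put $l_i=1-\sum_rh^i_r>0$ in layers 1 and 2, and $l_i=1$ in layer 0.

**Wiring.** For a small rational $\nu>0$, choose rational vectors $\boldsymbol w_i$, supported on the last $4n_0$ coordinates, with
$$\|\boldsymbol w_i\|^2=w(x_i),\qquad\langle\boldsymbol w_i,\boldsymbol w_j\rangle=\frac{\nu\,l_iA_{ij}}{\eta\,\Phi_{\pi(i)\pi(j)}(q)}\quad\text{if $j$ is in the layer preceding $i$}, \tag{6}$$
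and with distinct vectors of the same layer orthogonal. For small $\nu$, this Gram matrix is rational and positive definite. Its $LDL^\top$ factorization and the four-square theorem give the vectors.

**Samples.** Let $N$ be a large perfect square with $N\boldsymbol E$ integral. For $k\le12$, put $o_k=\sum_{\pi(i)=k}\bar c_i^2$ and $N_k=N-N\sum_l|E_{kl}|-o_k$. The columns $\boldsymbol y$ of $\boldsymbol Y$ and $\bar{\boldsymbol c}$ of the reference code $\bar{\boldsymbol C}$ are as follows.

| for each | copies | code $\bar{\boldsymbol c}$ | sample $\boldsymbol y$ |
|---|---|---|---|
| neuron $i$ | 1 | $\bar c_i\boldsymbol e_{\pi(i)}$ | $\bar c_i\boldsymbol e_{\pi(i)}+\sqrt N\boldsymbol w_i$ |
| $k<l\le12$ | $N\lvert E_{kl}\rvert$ | $\boldsymbol e_k+\operatorname{sign}(E_{kl})\boldsymbol e_l$ | $(1+\Lambda)\bar{\boldsymbol D}\bar{\boldsymbol c}$ |
| $k\le12$ | $N_k$ | $\boldsymbol e_k$ | $(1+\Lambda)\bar{\boldsymbol D}\bar{\boldsymbol c}+\boldsymbol r_k$ |
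| twin pair $k,k'$ | $N$ | $\boldsymbol e_k+\boldsymbol e_{k'}$ | $(1+\Lambda)\bar{\boldsymbol D}\bar{\boldsymbol c}$ |

The samples in the last three rows are called *anchors*. The corrections $\boldsymbol r_k$ are defined by
$$N_k\boldsymbol r_k=\Lambda o_k\boldsymbol e_k-\Lambda N\sum_lE_{kl}\boldsymbol e_l-\sqrt N\sum_{\pi(i)=k}\bar c_i\boldsymbol w_i .$$
By (4), $\|\boldsymbol r_k\|\le\frac1{10}$ for large $N$. Summing over the table gives, for $k\le12$,
$$\bar{\boldsymbol C}\bar{\boldsymbol C}^\top\boldsymbol e_k=N\Big(\boldsymbol e_k+\sum_lE_{kl}\boldsymbol e_l\Big),\qquad\boldsymbol Y\bar{\boldsymbol C}^\top\boldsymbol e_k=N\Big((1+\Lambda)\boldsymbol e_k+\sum_lE_{kl}\boldsymbol e_l\Big). \tag{7}$$

This instance is admissible. Appendix B requires that $\nu$ be sufficiently small and then that $N$ be sufficiently large. Neither requirement depends on the input $e$. Write $\bar{\boldsymbol Z}=(\bar{\boldsymbol C},\bar{\boldsymbol D})$.

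## 4. Non-effective convergence of Algorithm 1

Probabilities and expectations refer to an initial dictionary whose atoms are independent and uniform on the sphere.

**Theorem 4.1** [Simulation]. *For all rational $\rho>1$ and $\underline\ell>0$, the instance of Section 3.4 admits constants $c,C>0$ and open sets of dictionaries $\mathcal U_e$, $e\ge2$, with the following properties.*

1. *$\Pr(\mathcal U_e)\ge e^{-C}$, and a rational element of $\mathcal U_e$ can be computed from the integer $e$.*
2. *If $\boldsymbol D^{(0)}\in\mathcal U_e$ and $1\le t\le T(e)$, then $\boldsymbol C^{(t)}$ has the support of $\bar{\boldsymbol C}$, and $\|\boldsymbol Z^{(t)}-\bar{\boldsymbol Z}\|\le Cq^{3t/4}$. In particular, $\boldsymbol Z^\infty=\bar{\boldsymbol Z}$ if $T(e)=\infty$.*
3. *If $\boldsymbol D^{(0)}\in\mathcal U_e$ and $T(e)<\infty$, then the support changes after iteration $T(e)$, and*
$$H(\boldsymbol Z^\infty)\le H(\bar{\boldsymbol Z})-c,\qquad\|\boldsymbol Z^\infty-\bar{\boldsymbol Z}\|\ge c.$$

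*Proof.* See Appendices A and B.

**Corollary 4.2.** *On this instance, no algorithm performs any one of the following tasks for all rational $\boldsymbol D^{(0)}$:*

- *decide whether the support changes after the first iteration;*
- *approximate $\boldsymbol Z^\infty$, or $H(\boldsymbol Z^\infty)$, within $c/3$;*
- *output rational $\omega,\theta$ for which (2) holds for all $t\ge1$.*

*Proof.* By Theorem 4.1, either of the first two tasks would decide whether $T(e)<\infty$. The iterates are algebraic and can be computed exactly, so the third task would allow $\boldsymbol Z^\infty$ to be approximated. ∎

Next we consider random initialization. Let $\tau$ be the last iteration that changes the support, with $\tau=0$ if there is none. It is finite by Lemma 3.1.

**Theorem 4.3** [Random initial dictionary].

1. *On every admissible instance, there is a constant $C'$ such that $\Pr(\tau>t)\le C'\mathcal B(t)^{-1/2}$ for all $t$.*
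2. *On the instance of Theorem 4.1, there is a constant $C'$ such that, for all large $t$, each of*
$$\Pr(\tau>t),\qquad\mathbb E\|\boldsymbol Z^{(t)}-\boldsymbol Z^\infty\|,\qquad\mathbb E\big[H(\boldsymbol Z^{(t)})-H(\boldsymbol Z^\infty)\big]$$
*is at least $\mathcal B(t)^{-C'}$. Consequently, for every computable nonincreasing $f:\mathbb N\to\mathbb Q_{>0}$ tending to zero, the ratio of each quantity to $f(t)$ tends to infinity.*

*Proof.* See Appendix C.

## 5. Summary

The convergence theorem of [2] cannot be supplemented by a computable error bound, even for one fixed training set and on average over random initial dictionaries. For support identification, the worst possible decay on admissible instances is a power of $1/\mathcal B(t)$. An effective guarantee therefore needs further assumptions on the data, the parameters or the initialization.

## Appendix A. The network simulates the machine

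We show that the network tolerates delays and decaying noise. In this appendix, the following data are fixed:

- nonnegative kernels $h^i$ of mass $1-l_i<1$ for layers 1 and 2, with $h^i=h$ and $l_i=l$ throughout layer 2;
- kernels $\tilde g^1,\tilde g^2$ of mass 1;
- constants $B>0$ and $\beta\in(0,1)$.

A *network run with gain $\gamma>0$* consists of sequences $s^0=z$, $s^1$ and $s^2$ on $\mathbb Z$, one for each layer. For $t\le0$ they satisfy $z(t)=z(0)$, $s^1(t)=\sigma(Az(0))$ and $s^2(t)=0$. For $t\ge0$ and $i$ in layer $k\in\{1,2\}$, they satisfy
$$z(t+1)=z(t)+\gamma As^2(t),\qquad s_i(t+1)=\sigma_i\big(h^i*s_i+l_i\,\tilde g^k*(As^{k-1})_i+\xi_i\big)(t), \tag{8}$$
where $|\xi_i(t)|\le B\beta^t$. Set $\xi_i(t)=0$ for $t<0$.

Fix an integer $b_0\ge100$ with
$$\sum_{j\ge0}11\exp\big(-l(b_0-1+j)/6\big)\le\tfrac1{20}. \tag{9}$$
Let $\bar v_0,\bar v_1,\dots$ be the configurations of the machine on input $e$. Put $z_e=(1,0,b_0,\bar v_0,\bar v_0)$, with zeros in the unconnected registers.

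**Proposition A.1.** *There are $\gamma_0,C>0$, independent of $e$, such that every network run with $\gamma\le\gamma_0$, $z_{\rm u}=1$ and $\|z(0)-z_e\|_1\le\frac1{100}$ satisfies:*

1. *$\|z(t+1)-z(t)\|_1\le C\gamma$ for all $t$;*
2. *$\operatorname{flag}(z(t))\ge\frac12$ for all $t<T(e)$;*
3. *if $T(e)<\infty$, then $\operatorname{flag}(z(t))\le-\frac12$ for all large $t$.*

Consider such a run. Constants below do not depend on $\gamma$, $e$ or the run. Within this appendix, increase $\beta<1$ so that $\sum_r|\tilde g_r^k|\beta^{-r}<\infty$ and $\sum_rh^i_r\beta^{-r-1}<1$. For a set $I$ of registers, measure their recent motion by
$$S_I(0)=1,\qquad S_I(t+1)=\beta S_I(t)+\|z_I(t+1)-z_I(t)\|_1 .$$
Write $S$ when $I$ is the set of all registers.

**Lemma A.2.** *Let $i$ be a driven register, and let $I$ contain the registers occurring in $F_i$. There are numbers $\chi_i(t)\in[0,1]$ with*
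$$z_i(t+1)-z_i(t)=\gamma\big(\chi_i(t)F_i(z(t))+O(S_I(t))\big). \tag{10}$$
*If $t\ge1$ and $S(t)$ is below a suitable constant, then the following hold, with $F_i,G_i$ evaluated at $z(t)$.*

- *(Closed.) If $G_i+\frac12|F_i|\le-1$, then $z_i(t+1)=z_i(t)$.*
- *(Open.) If $G_i-\frac12|F_i|\ge1$, then $\chi_i(t)\ge l$ and $z_i(t+1)-z_i(t)=\gamma(F_i+O(S(t)))$.*

*Proof.* Say that a sequence $s$ *follows* a Lipschitz function $\Psi$ of $z_I$ if
$$|s(t-r)-\Psi(z(t))|\le C\beta^{-r}S_I(t)\qquad(t,r\ge0).$$
Each register follows itself, and the noise follows 0. The property is preserved by linear combinations and by convolution with $\tilde g^k$.

Suppose the input $\tilde g^k*(As^{k-1})_j$ of neuron $j$ follows $\Psi$. We claim that $s_j$ follows $\sigma_j\circ\Psi$. Fix $t$, put $\Psi_t=\Psi(z(t))$, and let
$$Q=\sup_{r\ge0}\beta^r|s_j(t-r)-\sigma_j(\Psi_t)|<\infty .$$
The terms with $r\ge t$ are $O(S_I(t))$, because the history differs from $\sigma_j(\Psi(z(0)))$ by at most $2K$. For $r<t$, compare (8) with the identity $\sigma_j(\Psi_t)=\sigma_j((1-l_j)\sigma_j(\Psi_t)+l_j\Psi_t)$. Since $\sigma_j$ is 1-Lipschitz,
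$$Q\le Q\sum_rh^j_r\beta^{-r-1}+O(S_I(t)),$$
which proves the claim.

Thus the two gates of register $i$ follow $[\Psi^\pm]_+$, where $\Psi^\pm=G_i\pm\frac12F_i$. Their arguments in (8) at time $t-1$ equal $(1-l)[\Psi_t^\pm]_++l\Psi_t^\pm+O(S(t))$. Both arguments are negative in the closed case and positive in the open case. This proves the assertions about increments in these two cases.

Let $J$ be the difference of the two gates. Their common input cancels, so
$$J(t+1)=\vartheta_t\,(h*J+l\tilde F)(t),$$
where $\tilde F$ follows $F_i$ as a function of $z_I$. Here $\vartheta_t\in[0,1]$, and $\vartheta_t=1$ when both arguments are positive. Define $\chi_i(t)=0$ for $t\le0$ and $\chi_i(t+1)=\vartheta_t((h*\chi_i)(t)+l)$. Then $\chi_i\in[0,1]$, and $\chi_i(t)\ge l$ in the open case.

For fixed $t$, the sequence $J-F_i(z(t))\chi_i$ has zero history and obeys the recursion for $J$ with input $\tilde F-F_i(z(t))$. The same weighted supremum estimate shows that it is $O(S_I(t))$ at time $t$. This is (10). ∎

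*Proof of Proposition A.1.* We argue under the assumption that $\|v^0-v^1\|_1\le17$ at all times so far. The argument will give the bound 16 at the next time, so the assumption propagates.

Under this assumption $|F_i|\le K$, and (10) gives $S(t+1)\le(\beta+C\gamma)S(t)+C\gamma$. Hence $S(t)\le(\frac{1+\beta}2)^t+O(\gamma)$, which gives assertion 1.

Choose a large constant $t_0$ and then a small $\gamma_0\le\frac1{100}$. We can ensure that $\|z(t_0)-z_e\|_1\le\frac1{50}$ and that, for $t\ge t_0$, we have $S(t)\le1$ and both cases of Lemma A.2 are available. The clock is always open, and we can also ensure that its increments divided by $\gamma$ are within $\frac1{20}$ of the drives. In particular, $a$ and $b$ move by at most $2\gamma$ per step.

*The clock.* We construct times $t_0<t_1<\cdots$ with $|a(t_j)|\le\frac18$ and $b_j':=(-1)^jb(t_j)\ge b_0-1+j$. Call $[t_j,t_{j+1})$ *phase $j$*. By symmetry we treat even $j$.

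While $b\ge1$, the register $a$ increases by at least $0.45\gamma$ per step. This lasts at least $(b_j'-1)/(2\gamma)\ge49/\gamma$ steps. Therefore $a\ge2$ for at least $b_j'/(3\gamma)$ steps, and $a$ comes to exceed 21.

While $a\ge1$, the register $b$ decreases by at least $0.45\gamma$ per step. So $b$ reaches the interval $[-1,1]$ and crosses it within $5/\gamma$ steps, during which $a\ge11$. After that, both registers decrease by at least $0.45\gamma$ per step until $a<0$. Call that time $t_{j+1}$.

Throughout the phase, $a\ge-\frac18$ and $\max\{|a|,|b|\}\ge1$. Let $U$ be the convex function with $U(0)=0$ and $U'=\operatorname{sat}$. In each step, $U(a)+U(b)$ grows by at least
$$\gamma\big(\tfrac12\operatorname{sat}(a)^2+\tfrac12\operatorname{sat}(b)^2-\tfrac1{10}\big)\ge0.4\gamma.$$
Since $U(x)=|x|-\frac12$ for $|x|\ge1$, it follows that $b'_{j+1}\ge b'_j+1$.

*The data.* Put $\bar v_{-1}=\bar v_0$. We claim that at time $t_j$ the register $v^{j\bmod2}$ is within $\epsilon_j$ of $\bar v_j$, and the other is within $\epsilon_j$ of $\bar v_{j-1}$, in the $\ell_1$ norm. Here
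$$\epsilon_0=\tfrac1{50},\qquad\epsilon_{j+1}=\epsilon_j+11\exp(-l(b_0-1+j)/6),$$
so $\epsilon_j\le\frac1{10}$ by (9).

Again let $j$ be even. The register $v^0$ is closed during the phase, and hence exactly constant. Let $I$ consist of the unit and the coordinates of $v^0$ and $v^1$. Put
$$F=\operatorname{next}(v^0)-v^1,\qquad W=\|F\|_1+\tfrac12S_I .$$
By (10), for small $\gamma$,
$$W(t+1)\le W(t)-\frac\gamma2\sum_i\chi_i(t)|F_i(t)|-\frac{1-\beta}4S_I(t), \tag{11}$$
where $i$ runs over the coordinates of $v^1$. By (3), $W(t_j)\le11$. Thus $\|v^0-v^1\|_1\le5+11=16$ throughout the phase and at $t_{j+1}$, as promised.

Whenever $a\ge2$, the register $v^1$ is open, and (11) gives $W(t+1)\le(1-\gamma l/2)W(t)$. So $W(t_{j+1})\le11\exp(-lb_j'/6)$. By (3), $\operatorname{next}(v^0)$ is within $\epsilon_j$ of $\bar v_{j+1}$, which proves the claim for $j+1$.

*The flag.* By (11), the sum of $S_I(t)$ over a phase is at most $44/(1-\beta)$. By (10), no $|F_i|$ can then grow by more than $O(\gamma)$ during the phase. If $\bar v_{j-1}$ and $\bar v_{j+1}$ have the same flag, the flag of the moving register therefore stays within $3\epsilon_j+O(\gamma)\le\frac12$ of that value. This applies for $j\le T(e)-2$ and for $j\ge T(e)+1$. Since $t_j\ge j$, assertions 2 and 3 follow. ∎

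## Appendix B. Proof of Theorem 4.1

We return to the kernels and to the value of $\beta$ in Section 3.4. Put $\varepsilon=N^{-1/2}$, and use the coordinates
$$C_{\pi(i),i}=\bar c_i+u_i,\qquad\boldsymbol d_k=\frac{\bar{\boldsymbol d}_k+\varepsilon\boldsymbol x_k}{\|\bar{\boldsymbol d}_k+\varepsilon\boldsymbol x_k\|},\quad\boldsymbol x_k\perp\bar{\boldsymbol d}_k .$$
Write $\boldsymbol X=(\boldsymbol x_k)_k$ and $\Delta=\|(u,\boldsymbol X)\|$.

The *restricted iteration* is Algorithm 1 with step (a) modified as follows. Each neuron entry $C_{\pi(i),i}$ takes its gradient step without thresholding, and only gate entries are clipped, from below at $-1$. All other entries are set to their values in $\bar{\boldsymbol C}$. The zero code corresponds to $u_i(0)=-\bar c_i$. We analyze this iteration and show that Algorithm 1 agrees with it until the sentinel is thresholded.

**Lemma B.1.** *Fix $\Omega$. For $\Delta\le\Omega$ and small $\varepsilon$, we have $\eta_{\boldsymbol D}=\eta+O(\varepsilon^2\Delta^2)$, and one restricted iteration satisfies*
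$$u_i^+=\sigma_i\big((1-\eta)u_i+\eta\langle\boldsymbol x_{\pi(i)},\boldsymbol w_i\rangle+O(\varepsilon\Delta^2)\big), \tag{12}$$
$$\kappa_1\boldsymbol x_k^+=\kappa_0\boldsymbol x_k-\boldsymbol P_k\sum_lE_{kl}\tilde{\boldsymbol x}_l+\sum_{\pi(i)=k}u_i^+\boldsymbol w_i+O(\varepsilon\Delta^2)\qquad(k\le12), \tag{13}$$
$$(\kappa_1+\Lambda)\boldsymbol x_k^+=\kappa_0\boldsymbol x_k-\tilde{\boldsymbol x}_{k'}+O(\varepsilon\Delta^2)\qquad(k,k'\text{ twins}). \tag{14}$$
*Here $\boldsymbol P_k$ is the projection onto $\boldsymbol e_k^\perp$, a tilde denotes the latest value in the sweep, and the constants do not depend on $\varepsilon$.*

*Proof.* Twins have inner product $1-O(\varepsilon^2\Delta^2)$, and other pairs of distinct atoms have inner product $O(\varepsilon\Delta)$. This gives the estimate for $\eta_{\boldsymbol D}$. Equation (12) follows from
$$\langle\boldsymbol d_{\pi(i)},\boldsymbol y_i\rangle=\frac{\bar c_i+\langle\boldsymbol x_{\pi(i)},\boldsymbol w_i\rangle}{\sqrt{1+\varepsilon^2\|\boldsymbol x_{\pi(i)}\|^2}}.$$

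The matrix $\boldsymbol{CC}^\top$ differs from $\bar{\boldsymbol C}\bar{\boldsymbol C}^\top$ only on the diagonal, and there by $O(\Delta)$. For large $N$ we have $\mu_k=\rho(\boldsymbol{CC}^\top)_{kk}$. So (7) gives, for $k\le12$,
$$\frac{\mu_k\boldsymbol s_k}N=\kappa_0\boldsymbol d_k+(1+\Lambda)\boldsymbol e_k-\sum_lE_{kl}(\tilde{\boldsymbol d}_l-\boldsymbol e_l)+\varepsilon\sum_{\pi(i)=k}u_i^+\boldsymbol w_i+O(\varepsilon^2\Delta)\,\boldsymbol d_k+O(\varepsilon^2\Delta)\,\boldsymbol e_k .$$
The component along $\boldsymbol e_k$ is $\kappa_1+O(\varepsilon\Delta)$. The orthogonal component is $\varepsilon$ times the right side of (13). Their quotient is $\varepsilon\boldsymbol x_k^+$, which proves (13).

For twins, $\mu_k\boldsymbol s_k/N=\kappa_0\boldsymbol d_k+2(1+\Lambda)\bar{\boldsymbol d}_k-\tilde{\boldsymbol d}_{k'}$. The same calculation gives (14). ∎

**Initial dictionaries.** Let $\psi_i=-\frac18$ for gates, $\psi_\star=\frac18$, and $\psi_i=0$ for the other linear neurons of layer 1. For registers, let $\psi_i$ range over $[-\frac18,\frac18]$. Put $\psi_i'=\psi_i+(1-\eta)\bar c_i$ and
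$$\boldsymbol p_i=(\eta\langle\boldsymbol x_l,\boldsymbol w_i\rangle)_{l\le12}.$$

The vectors $\boldsymbol w_i$ are linearly independent. Hence there is a unique $\boldsymbol X_\psi$ whose first twelve columns lie in their span, whose other columns vanish, and for which $\boldsymbol p_i=\psi_i'\kappa_1\boldsymbol\Phi_0\boldsymbol e_{\pi(i)}$ for all $i$. Let $\mathcal U$ be the open set of dictionaries with $\|\boldsymbol X-\boldsymbol X_\psi\|<\varepsilon$ for some $\psi$.

Define
$$\xi_i^*(0)=\psi_i,\qquad\xi_i^*(t)=\psi_i'\kappa_1\phi_tq^{-t}\quad(t\ge1).$$
By Proposition 3.2, these numbers are strictly negative for gates and strictly positive for the sentinel. By (4) and $q\ge\frac{11}{12}$,
$$\sum_{t\ge1}\|\xi^*(t)\|_\infty\le\tfrac1{32}. \tag{15}$$
Finally, rescale by setting $\hat u(t)=q^{1-t}u(t)$ for $t\ge1$ and $\hat u(t)=0$ for $t\le0$. Write $\hat u^k$ for the part of $\hat u$ in layer $k$.

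**Lemma B.2.** *Let $\nu$ be small, and then let $\varepsilon$ be small. From every dictionary in $\mathcal U$, the restricted iteration satisfies $\Delta(t)\le\Omega q^{3t/4}$ for a constant $\Omega$. For $t\ge0$ and $i$ in layer $k$,*
$$\hat u_i(t+1)=\sigma_i\big(h^i*\hat u_i+\nu l_i\,g^k*(A\hat u^{k-1})_i+\xi_i\big)(t),\qquad|\xi_i(t)-\xi_i^*(t)|\le\nu^2q^{t/2}. \tag{16}$$
*Algorithm 1 agrees with the restricted iteration until it sets the sentinel entry to zero. Given agreement through iteration $t$, it keeps that entry in iteration $t+1$ if $\hat u_\star(t+1)>\nu^2q^{t/2}$, and sets it to zero if $\hat u_\star(t+1)<-\nu^2q^{t/2}$.*

*Proof.* Assume the bound on $\Delta$ up to time $t$. Take the inner product of (13) with $\eta\boldsymbol w_i$, use $\boldsymbol P_k\boldsymbol w_i=\boldsymbol w_i$, and solve the resulting linear recursion. This gives
$$\boldsymbol p_i(t)=\psi_i'\kappa_1\boldsymbol\Phi_t\boldsymbol e_{\pi(i)}+\eta\sum_j\langle\boldsymbol w_i,\boldsymbol w_j\rangle\sum_{r=0}^{t-1}u_j(t-r)\,\boldsymbol\Phi_r\boldsymbol e_{\pi(j)}+O(\varepsilon q^{3t/2}). \tag{17}$$
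Insert coordinate $\pi(i)$ of (17) into (12). The layer following $i$ contributes nothing, by Proposition 3.2. Other neurons in the layer of $i$ contribute nothing, by orthogonality. By (6), we obtain (16) up to time $t$, provided $\varepsilon$ is small in terms of $\Omega$ and $\nu$.

The kernels $h^i$ are nonnegative with mass at most 1. For small $\nu$, (15) gives $\sum_r\|\xi(r)\|_\infty\le\frac16$. Thus $\|\hat u(t+1)\|_\infty\le\frac16(1+O(\nu))^t$, and for small $\nu$,
$$\|u(t+1)\|_\infty\le\tfrac16q^{3t/4}. \tag{18}$$
Equations (13) and (14) give
$$\max_k\|\boldsymbol x_k^+\|\le\tfrac12\max_k\|\boldsymbol x_k\|+O(\|u^+\|)+O(\varepsilon\Delta^2).$$
Together with (18), this closes the induction if $\Omega$ is large and $\varepsilon$ is then small.

It remains to compare the restricted iteration with step (a), whose threshold is $\frac12+O(\varepsilon^2q^{3t/2})$.

- *Anchors.* The old code is $0$ or $\bar{\boldsymbol c}$. After the gradient step, entries on the support of $\bar{\boldsymbol c}$ have the correct sign and magnitude at least $\eta(\Lambda-\frac1{10})-O(\varepsilon)>1$. The others have magnitude at most $\frac1{10}+O(\varepsilon)$. So the new code is $\bar{\boldsymbol c}$.
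- *Entries $l\ne\pi(i)$ in the column of neuron $i$.* The gradient step gives $\eta\langle\boldsymbol x_l,\boldsymbol w_i\rangle+O(\varepsilon)$. For $l\le12$ this has magnitude less than $\frac14$, by (4), (17), (18) and $\|\boldsymbol w_i\|^2\le\kappa_1/2$. For twins it is $O(\varepsilon)$, by (14). These entries remain zero.
- *Neuron entries.* By (18), gate entries are at most $-\frac56$ before clipping. Linear entries other than the sentinel lie in $[\frac7{12},\frac{11}{12}]$. Both kinds are treated as in the restricted iteration.

The sentinel entry is $\frac12+q^t\hat u_\star(t+1)\in[\frac13,\frac23]$. Comparing it with the threshold proves the last assertion. ∎

**Encoding the input.** With $c_1$ from (5), define $\bar z_i=c_1\sum_{t\ge0}\xi_i(t)$ for each register $i$. The vector $\bar z$ is a bounded function on $\mathcal U$. For a small rational $\delta_0>0$, chosen last, put
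$$\mathcal U_e=\big\{\boldsymbol D^{(0)}\in\mathcal U:\ 0<\bar z_{\rm u}<\delta_0,\ \ \|\bar z/\bar z_{\rm u}-z_e\|_1<\tfrac1{100}\big\}.$$

**Lemma B.3.** *Let $\boldsymbol D^{(0)}\in\mathcal U_e$. Algorithm 1 keeps the sentinel entry through iteration $t_*+T(e)$, where $t_*\ge0$ tends to infinity uniformly as $\delta_0\to0$. If $T(e)<\infty$, it sets that entry to zero at some later iteration.*

*Proof.* We work with the restricted iteration. Implied constants in this proof do not depend on $\nu$, $\varepsilon$, $e$ or $\boldsymbol D^{(0)}$. Write $\delta=\bar z_{\rm u}$.

For a linear neuron, (16) says that $\hat u_i(t+1)$ is the convolution of $R^{[x_i]}$ with its input and noise, evaluated at $t$. By (5), the increments of $R^{[1]}/c_1$ form a kernel of mass 1. Let $f$ be the convolution of this kernel with $g^0$. Then, for all $t\in\mathbb Z$,
$$\hat u^0(t)=(f*\tilde z)(t)+O(\beta^t),\qquad\text{where }\tilde z(t)=\bar z+c_1\nu\sum_{r<t}A\hat u^2(r). \tag{19}$$

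*Layer 2 is initially silent.* Suppose $\hat u^2$ vanishes up to time $t$, so that $\tilde z=\bar z$ up to that time. Since $\sum_rh_r^{[q]}\beta^{-r-1}<1$, induction in (16) shows that every neuron $j\ne\star$ of layer 1 satisfies
$$\hat u_j(r)=\nu\,\sigma_j((A\bar z)_j)+O(\beta^r)\qquad(r\le t). \tag{20}$$
For the sentinel, use (5), the identity $\sum_rR_r^{[\alpha]}=1/l_\star$, and the positivity of $\xi_\star^*$. They give a constant $c_*>0$ with
$$\hat u_\star(r)=\nu\operatorname{flag}(\bar z)+(c_*+O(\nu))\alpha^r+O(\beta^r)\qquad(r\le t). \tag{21}$$

Put $c'=c_*\sum_rg_r^2\alpha^{-r}>0$. By (20) and (21), the argument in (16) of any gate $i$ of layer 2 at time $t$ is at most
$$\nu l_i\big(2K\nu\delta-(c'-O(\nu))\alpha^t+O(\beta^t)\big)+\xi_i^*(t). \tag{22}$$
Let $t_*$ be the largest integer with $c'\alpha^{t_*}\ge8K\nu\delta$. For $t\le t_*$ and small $\nu$, the bracket in (22) is at most $-\frac12c'\alpha^t+O(\beta^t)$. This is negative once $t$ exceeds a constant independent of $\nu$. For the finitely many earlier times, (22) is at most $O(\nu)+\xi_i^*(t)$, which is negative for small $\nu$. By induction, layer 2 vanishes through time $t_*$.

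*The simulation starts at $t_*$.* Take $\delta_0$ so small that $t_*\ge0$ and $(\beta/\alpha)^{t_*}\le\nu$. Then $\alpha^{t_*}=O(\nu\delta)$ and $\beta^{t_*}=O(\nu^2\delta)$. Define
$$z(t)=\frac{\tilde z(t_*+t)}\delta,\qquad s^k(t)=\frac{\hat u^k(t_*+t)}{\nu^k\delta}\quad(k=1,2).$$
By (16) and (19), these sequences satisfy (8) with $\gamma=c_1\nu^3$, $\tilde g^1=g^1*f$, $\tilde g^2=g^2$ and noise $O(\beta^t)$.

For $t\le0$, (20) and (21) give $s^1(t)=\sigma(Az(0))+O(\beta^t)$. Replacing this history by the constant $\sigma(Az(0))$ changes the noise at times $t\ge0$ by $O(\beta^t)$. We thus obtain a network run whose kernels and noise bound do not depend on $\nu$. Proposition A.1 applies once $\nu$ is small.

*The sign of the sentinel.* For $t\ge0$, the input of the sentinel, including noise, is
$$\xi_\star^*(t)+\nu l_\star\delta\,\big(\tilde g^1*\operatorname{flag}(z)\big)(t-t_*)+O(\nu\beta^t).$$
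By assertion 1 of Proposition A.1, the convolution differs from $\operatorname{flag}(z(t-t_*))$ by $O(\gamma)\le\frac14$. It is therefore positive for $t<t_*+T(e)$. For these $t$ and small $\nu$, (5) gives
$$\hat u_\star(t+1)\ge\tfrac18R_t^{[\alpha]}-O(\nu\alpha^t)>\nu^2q^{t/2}.$$
If $T(e)<\infty$, the convolution is eventually at most $-\frac14$, so $\limsup_t\hat u_\star(t)\le-\nu\delta/4$. Lemma B.2 now gives both assertions. ∎

*Proof of Theorem 4.1.* Part 2 follows from Lemmas B.2 and B.3.

For part 3, consider the iterate just before the sentinel entry is set to zero. It has the support of $\bar{\boldsymbol C}$ and lies within $O(q^{3t_*/4})$ of $\bar{\boldsymbol Z}$. For small $\delta_0$, its objective value exceeds $H(\bar{\boldsymbol Z})$ by less than half the decrease guaranteed by Lemma 3.1. Monotonicity and lower semicontinuity give $H(\boldsymbol Z^\infty)\le H(\bar{\boldsymbol Z})-c$ for a fixed $c>0$. This sublevel set is closed and does not contain $\bar{\boldsymbol Z}$. Decreasing $c$ if necessary gives the bound on the distance.

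For part 1, note that the restricted iteration is Lipschitz on $\{\Delta\le\Omega\}$. For a register $i$, (16) expresses $\xi_i(t)$ linearly through $\hat u(1),\dots,\hat u(t+1)$. So $\xi_i(t)$ is $L^{t+1}$-Lipschitz in the initial dictionary, for some constant $L$. It is also $O(\beta^t)$. Summing the smaller of the two resulting bounds shows that $\bar z$ is Hölder continuous on $\mathcal U$. In particular, $\mathcal U_e$ is open.

Let $\Theta(\psi)$ be the value of $\bar z/c_1$ at $\boldsymbol X_\psi$, viewed as a function of the register coordinates of $\psi$. By (15) and (16), $\|\Theta(\psi)-\psi\|_\infty\le\frac1{16}$. If $\|y\|_\infty\le\frac1{16}$, the continuous map $\psi\mapsto y+\psi-\Theta(\psi)$ sends the cube $\|\psi\|_\infty\le\frac18$ into itself. By Brouwer's theorem, $\Theta$ takes the value $y$.

Since $\|z_e\|_1=O(e)$, some $\boldsymbol X_\psi$ therefore has $\bar z=(c''/e)z_e$, where $c''>0$ is a small constant independent of $e$. The conditions defining $\mathcal U_e$ persist when $\bar z$ changes by a small constant times $e^{-2}$. By Hölder continuity, $\mathcal U_e$ contains a ball of radius $e^{-O(1)}$. Hence $\Pr(\mathcal U_e)\ge e^{-C}$.

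Finally, rational dictionaries are dense, and membership in the semi-algebraic set $\mathcal U$ is decidable. For a rational dictionary in $\mathcal U$, the series defining $\bar z$ has computable terms and a fixed geometric tail bound. The strict inequalities defining $\mathcal U_e$ can therefore be verified whenever they hold. A dovetailed search finds a rational element of $\mathcal U_e$. ∎

## Appendix C. Proof of Theorem 4.3

**Upper bound.** We adapt the familiar argument that a few digits of a halting probability determine a time by which most of its mass has appeared [7].

Let $a_t$ be the expected number of iterations among the first $t$ that change the support. By Lemma 3.1, $a_t$ increases to a finite limit $a_\infty$. Moreover,
$$\Pr(\tau>t)\le a_\infty-a_t .$$

The numbers $a_t$ are computable uniformly in $t$. Indeed, generate the atoms by normalizing uniform points of the unit ball. Then $a_t$ is a finite sum of normalized volumes of bounded semi-algebraic sets with computable rational descriptions. Such sets have null boundary, so inner and outer grid approximations, decided by Tarski's procedure, compute their volumes.

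Consider the Turing machine that reads the Cantor code of a pair $(k,j)$, searches by dovetailing for some $t'$ with $a_{t'}>(j-1)/k$, runs for $t'$ further steps, and halts. For $k\ge1$ and $j=\lceil ka_\infty\rceil$, the search succeeds and gives $a_\infty-a_{t'}\le1/k$. The corresponding input $e_k$ of the counter machine satisfies $e_k\le C_0k^2$ and $t'\le T(e_k)<\infty$, where $C_0$ depends only on the instance.

If $C_0k^2<\mathcal B(t)$, then $T(e_k)\le t$, and so $\Pr(\tau>t)\le1/k$. Taking the largest such $k$ proves part 1. If there is no such $k$, the bound holds trivially for $C'\ge\sqrt{C_0}$.

**Lower bound.** Let $e=\mathcal B(t)$, so that $t<T(e)<\infty$. By Theorem 4.1, the event $\boldsymbol D^{(0)}\in\mathcal U_e$ has probability at least $\mathcal B(t)^{-C}$, and on this event $\tau>t$. By Lemma 3.1, $H(\boldsymbol Z^{(t)})-H(\boldsymbol Z^\infty)$ is then at least a positive constant, and it is nonnegative on every run. On the same event, for large $t$,
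$$\|\boldsymbol Z^{(t)}-\boldsymbol Z^\infty\|\ge c-Cq^{3t/4}\ge c/2 .$$
Since $\mathcal B(t)\ge2$, all three lower bounds follow for a suitable integer $C'$.

For the last assertion, put $g(t)=\lfloor f(t)^{-1/(2C')}\rfloor$. This function is computable, nondecreasing and unbounded. Let the $i$-th Turing machine, on input $x$, find the least $t'$ with $g(t')>x$, run for $t'$ further steps, and halt. For $x=g(t)$ we have $t'>t$, so
$$\mathcal B(t)\le2^i(2g(t)+1).$$
Hence $\mathcal B(t)^{-C'}$ is at least a positive constant times $\sqrt{f(t)}$, and its ratio to $f(t)$ tends to infinity. ∎
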